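\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\title{Removing $\log S$ from Reinforcement Learning Sample-Complexity:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prashant and Easwaran state that the optimal value function of a discounted Markov Decision Process (MDP) with local transitions can be learnt, to accuracy $\epsilon$ and with confidence $1-\delta$ at each state, without paying a factor logarithmic in the number of states. We give a short, self-contained proof of their bound. The proof needs no locality and yields the smaller bound $O(SA\,\epsilon^{-2}(1-\gamma)^{-3}\log(2/\delta))$ for $S$ states, $A$ actions and discount factor $\gamma$. Underestimation is controlled by taking expectations along one optimal policy. Overestimation is controlled by playing episodes until their outcomes confirm the estimate. Neither step takes a union bound over states or actions.
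\end{abstract}

\section{Introduction}

Sample-complexity bounds in tabular reinforcement learning (RL) usually contain a factor $\log(SA)$, which comes from requiring the estimates at all state-actions to be accurate at once. The main theorem of Prashant and Easwaran \cite[Theorem 15]{PE} removes $S$ from this logarithm. It concerns MDPs on a metric space in which every transition stays within a unit ball of at most $A$ states, and asserts that an $\epsilon$-optimal value function is learnt with confidence $1-\delta$ within
\begin{equation}\label{eq:PE}
O\left(\frac{SA}{\epsilon^3(1-\gamma)^3}\log\frac{A}{\delta(1-\gamma)}\,\log\frac1\epsilon\,\log\frac1\delta\right)
\end{equation}
timesteps. Their argument covers the MDP by overlapping sub-MDPs, applies Wainwright's theorem on Variance Reduced Q-Learning (VRQL) \cite{W} to each, and averages the results.

We reach \eqref{eq:PE} directly, from two observations. \textbf{(1)} An estimate can be too \emph{low} only because of errors at the actions of one fixed optimal policy. These errors add up by linearity of expectation. \textbf{(2)} An estimate that is too \emph{high} is exposed by playing greedily, because the promised reward does not arrive. Such play visits the state-actions responsible, so it is enough to resample a state-action whenever it has been played often.

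\begin{table}[ht]
\centering\small
\caption{Timesteps needed to learn the optimal value function, with $H=1/(1-\gamma)$.}
\begin{tabular}{lll}
\toprule
Method & Sample-Complexity & Guarantee\\
\midrule
Empirical model \cite{AMK,ZC} & $O\big(SAH^3\epsilon^{-2}\log\frac{SA}{\delta}\big)$ & all states at once\\[3pt]
Local approximation \cite{PE} & $O\big(SAH^3\epsilon^{-3}\log\frac{AH}{\delta}\log\frac1\epsilon\log\frac1\delta\big)$ & each state, local MDPs\\[3pt]
Theorem \ref{thm:main} & $O\big(SAH^3\epsilon^{-2}\log\frac2\delta\big)$ & each state, all finite MDPs\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{We prove \eqref{eq:PE} in five short lemmas.} The proof uses no sub-MDPs, no covering and no earlier sample-complexity theorem. Its probabilistic tools are the Poisson process and the inequalities of Markov, Ville and Hoeffding.
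\item \textbf{The same proof gives more.} It applies to every finite MDP, saves a factor $1/\epsilon$, and removes every logarithm except the one in $\delta$.
\end{enumerate}
Our learner differs from Probabilistic Delayed Q-Learning, the algorithm proposed in \cite{PE} after the main theorem. We make no claim about that algorithm.

\section{Related Works}

Learning from a generative model goes back to Kearns and Singh \cite{KS}. Azar, Munos and Kappen \cite{AMK} obtained the rate $(1-\gamma)^{-3}$ by bounding the total variance along a trajectory, as we do in \eqref{eq:var}. Halving the error around a reference function, with monotone iterates, is due to Sidford et al.\ \cite{SWWY,SWWYY}; see also \cite{W,JKSW,CLZ}. Zurek and Chen \cite{ZC} show that $\log(SA/\delta)$ is the exact logarithmic factor for learning a policy from nonadaptive samples. All of these bounds contain $\log S$.

In bandits, adaptive sampling removes the logarithm of the number of arms \cite{EMM,AB}. The work closest in spirit to ours is that of Zamir, Boone, Zurek and Chen \cite{ZBZC}, who obtain logarithm-free regret in episodic MDPs once the number of episodes is large. They weight underestimation errors by occupancy in place of a union bound, which is the principle behind observation (1). The bound \eqref{eq:PE} additionally requires a single run to serve every starting state of a discounted MDP, with no burn-in cost.

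We know of no earlier argument for \eqref{eq:PE} other than that of \cite{PE}. Besides relying on the analysis of VRQL, that argument has gaps. Its Remark 8 bounds a ball of radius $r$ by $r^A$ states, although trees of degree $A-1\ge3$ are local and have exponentially large balls. Its Lemma 12 applies Hoeffding's inequality to sub-MDP values that are not shown to be independent or unbiased. Its final multiplication drops a factor $r^A$ from inside a logarithm. We therefore use none of its lemmas.

Several other ingredients below are borrowed. Lowering an optimistic value function along greedy episodes, and charging errors to its total decrease, come from real-time dynamic programming \cite{BBS,EMGM} and Delayed Q-Learning \cite{DQL}. Refreshing estimates on a doubling schedule is standard \cite{JOA}. Estimating a mean through $\log(1+\lambda x)$ is the logarithmic smoothing of \cite{SAAC}, a relative of Catoni's estimator \cite{C}. The last step is the median trick \cite{JVV}. Lemma \ref{lem:nested} is an elementary property of Poisson processes, but we have not seen it used to recycle samples in RL.

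\section{Problem Formalization and Preliminaries}

\subsection{Notation}

Let $M=(\cS,\mathcal A,\mathcal T,\mathcal R,\gamma)$ be an MDP with $S$ states, $A$ actions and optimal value function $V_*$. Put $H=1/(1-\gamma)$. The transition kernel $\mathcal T$ and the mean rewards $\mathcal R$ are unknown. We write $Pf$ for the mean of a function $f$ under a distribution $P$, and $x_+=\max\{x,0\}$. Expressions such as $P(f-c)^2$ and $P(f-c)_+$ denote the means of $(f-c)^2$ and $(f-c)_+$.

\emph{Ville's inequality} \cite{V} says that a nonnegative right-continuous supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$. \emph{Hoeffding's lemma} \cite{H} says that $\E e^{\theta(Y-\E Y)}\le e^{\theta^2/8}$ for $Y\in[0,1]$ and real $\theta$.

\subsection{Problem Formalization}

In one \emph{timestep} the learner names a state-action $(s,a)$. Independently of the past, it receives a reward in $[0,1]$ with mean $\mathcal R(s,a)$ and a next state drawn from $\mathcal T(\cdot\mid s,a)$. This is the generative model, which \cite[Lemma 10]{PE} also requires in order to apply VRQL. The goal is the one set in \cite[Definition 1 and Problem 3]{PE}.

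\begin{definition}\label{def:pac}\textbf{(Learning Guarantee)}
An output $V$ is $\epsilon$-optimal with confidence $1-\delta$ if $\Prob(|V(s)-V_*(s)|<\epsilon)>1-\delta$ for every $s\in\cS$.
\end{definition}

The quantifier over states is outside the probability. Remark \ref{rem:uniform} shows that \eqref{eq:PE} would be false with the quantifier inside.

\subsection{Setting Formalization}

We turn discounted values into winning probabilities. Add two terminal states, $\win$ and $\lose$, to form $\cS^+$. On receiving a reward $r$ and a next state, the learner keeps that state with probability $\gamma$, replaces it by $\win$ with probability $(1-\gamma)r$, and replaces it by $\lose$ otherwise. Let $P_{sa}$ be the law of the result, so that one draw from $P_{sa}$ costs one timestep.

From now on, a \emph{value function} is a map $v:\cS^+\to[0,1]$ with $v(\win)=1$ and $v(\lose)=0$. For $v_*=V_*/H$, the Bellman equation reads
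\[
v_*(s)=\max_a P_{sa}v_*\qquad(s\in\cS).
\]
An \emph{episode} runs until it reaches a terminal state. However the actions are chosen, it lasts $H$ steps on average, and $v_*$ is a supermartingale along it. Hence an episode from $s$ is won with probability at most $v_*(s)$.

Fix a maximizing action $\pi(s)$ at each state, and let $\sigma^2(s)=P_{s\pi(s)}(v_*-v_*(s))^2$. Along an episode $s_0,s_1,\dots$ that follows $\pi$, the sequence $v_*(s_t)$ is a martingale in $[0,1]$. Its increments are orthogonal, so summing over the steps of the episode gives
\begin{equation}\label{eq:var}
\E\sum_t\sigma^2(s_t)\le1.
\end{equation}

\section{One-Step Approximation of Value Functions}

The learner must estimate $P_{sa}v$ for many functions $v$ from the same data, although $v$ depends on those data. Random thresholds make this dependence harmless when $v$ moves in one direction.

A \emph{$k$-sample} from $P$ consists of a Poisson$(k)$ number of independent draws $y_i\sim P$, each with an independent uniform threshold $\theta_i\in[0,1]$. Its \emph{count} at $f:\cS^+\to[0,1]$ is $N(f)=\#\{i:\theta_i<f(y_i)\}$.

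\begin{lemma}\label{lem:nested}\textbf{(Monotone Queries)}
Suppose that a procedure sees a $k$-sample only through counts $N(f_1),N(f_2),\dots$, choosing each $f_j$ from the earlier answers and independent randomness. Suppose that the sequence $(f_j)$ is always pointwise nondecreasing, or always pointwise nonincreasing. Then the law of the run is unchanged if each $N(f_j)$ is replaced by $\Pi(kPf_j)$, where $\Pi$ is a single unit-rate Poisson process.
\end{lemma}

\begin{proof}
Condition on the independent randomness. The points $(y_i,\theta_i)$ form a Poisson point process in which the region under $f_j$ has mass $m_j=kPf_j$. The first answer is Poisson$(m_1)$. Now condition on the first $j$ answers, which fixes $f_{j+1}$, and argue by induction.

If the regions grow, the points outside the $j$th region still form a Poisson process of the same intensity. The next answer therefore adds a Poisson$(m_{j+1}-m_j)$ variable. If the regions shrink, only the number of points inside the $j$th region is known, and these points are independent draws from the normalized intensity. The next answer therefore keeps each of them independently with probability $m_{j+1}/m_j$. The points of $\Pi$ in the intervals $[0,m_j]$ obey the same two rules.
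\end{proof}

Fix a value function $u$, called the \emph{reference}, and $\lambda\in(0,1/2]$. A \emph{batch of size $k$} for $(s,a)$ consists of three independent $k$-samples from $P=P_{sa}$. Let $y_i$ be the draws of the first, and let $N$ and $N'$ be the counts of the other two. Define
\begin{multline}\label{eq:Q}
Q_{sa}(v)=u(s)+\frac1{\lambda k}\Big[\sum_i\log\big(1+\lambda(u(y_i)-u(s))\big)\\
+N\big((v-u)_+\big)\log(1+\lambda)+N'\big((u-v)_+\big)\log(1-\lambda)\Big].
\end{multline}
After division by $\lambda k$, the bracketed terms estimate $Pu-u(s)$, $P(v-u)_+$ and $-P(u-v)_+$. Thus $Q_{sa}(v)$ estimates $Pv$. Call the batch \emph{idealized} if $N$ and $N'$ are replaced by independent Poisson processes as in Lemma \ref{lem:nested}.

\begin{lemma}\label{lem:batch}\textbf{(Batch Error)}
For an idealized batch there is a random variable $Z\ge0$, with $\E Z\le6$ and $\E Z^2\le72$, such that every value function $v$ satisfies
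\[
-2\lambda\Big(P(u-u(s))^2+P|v-u|\Big)-\frac Z{\lambda k}\;\le\;Q_{sa}(v)-Pv\;\le\;\frac Z{\lambda k}.
\]
\end{lemma}

\begin{proof}
Let $X,X_1,X_2,\dots$ be i.i.d.\ in $[-1,1]$, let $\Pi$ be an independent unit-rate Poisson process, and put $L(\tau)=\sum_{i\le\Pi(\tau)}\log(1+\lambda X_i)$. Then $L$ has stationary independent increments, and
\[
\E e^{\pm L(\tau)}=\exp\big(\tau\,\E[(1+\lambda X)^{\pm1}-1]\big).
\]
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the exponentials of
\[
L(\tau)-\lambda\tau\E X\qquad\text{and}\qquad\lambda\tau\E X-2\lambda^2\tau\E X^2-L(\tau)
\]
are supermartingales. By Ville's inequality, the supremum over $\tau\ge0$ of either expression exceeds $z$ with probability at most $e^{-z}$. Each supremum is thus nonnegative, with mean at most $1$ and second moment at most $2$.

The three bracketed terms of \eqref{eq:Q} have the form $L(\tau)$, with $(X,\tau)$ equal to
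\[
\big(u(y)-u(s),\;k\big),\qquad\big(1,\;kP(v-u)_+\big),\qquad\big(-1,\;kP(u-v)_+\big),
\]
where $y\sim P$. Over these three cases, $\tau\E X$ sums to $k(Pv-u(s))$ and $\tau\E X^2$ sums to $k(P(u-u(s))^2+P|v-u|)$. Take $Z$ to be the sum of the six suprema.
\end{proof}

\section{The Refinement Algorithm}

Algorithm \ref{alg} turns a reference $u$ into a more accurate value function. Its parameters satisfy
\begin{equation}\label{eq:par}
0<\lambda\le\alpha\le\frac1{100},\qquad\lambda H\le\frac1{100},\qquad n=\Big\lceil\frac H{\alpha\lambda}\Big\rceil.
\end{equation}
Each $Q_{sa}$ is computed from the current batch of $(s,a)$, and all draws are fresh.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(u,\alpha,\lambda)$}\label{alg}
\begin{algorithmic}[1]
\STATE set $v\leftarrow1$ on $\cS$, and draw a batch of size $n$ for every $(s,a)$
\FOR{each $s_0\in\cS$ in turn}
  \STATE $\mathit{score}\leftarrow0$
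  \WHILE{$\mathit{score}<1/\alpha$}
    \STATE $s\leftarrow s_0$ and $w\leftarrow v(s_0)$ \hfill\textit{\% the promised value}
    \WHILE{$s$ is not terminal}
      \STATE choose $a$ maximizing $Q_{sa}(v)$, and set $v(s)\leftarrow\min\{v(s),\,Q_{sa}(v)_+\}$
      \STATE play $(s,a)$, that is, draw $s'\sim P_{sa}$
      \STATE if the batch of $(s,a)$ has size $k$ and has now served $k$ plays, replace it by one of size $2k$
      \STATE $s\leftarrow s'$
    \ENDWHILE
    \STATE $\mathit{score}\leftarrow\mathit{score}+Y-w+2\alpha$, where $Y=1$ if $s=\win$ and $Y=0$ otherwise
  \ENDWHILE
\ENDFOR
\RETURN $v$
\end{algorithmic}
\end{algorithm}

The function $v$ only decreases, so $(v-u)_+$ and $(u-v)_+$ are both monotone. Applying Lemma \ref{lem:nested} to one sample at a time, we may idealize all batches without changing the joint law of the episodes, the batch sizes and $v$. We do so in the analysis, and regard all batches as generated in advance. Let $Z_{sai}$ be the variable of Lemma \ref{lem:batch} for the batch of $(s,a)$ of size $k=2^in$, where $i\ge0$. By \eqref{eq:par}, its error term satisfies
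\begin{equation}\label{eq:err}
\frac{Z_{sai}}{\lambda k}\le\frac\alpha H\,2^{-i}Z_{sai}.
\end{equation}

\subsection{The Stopping Condition}

The score test is passed quickly, and passing it makes overestimation unlikely. Neither fact depends on the quality of $u$.

\begin{lemma}\label{lem:cost}\textbf{(Cost)}
Algorithm \ref{alg} uses at most $1025\,SAn$ timesteps in expectation.
\end{lemma}

\begin{proof}
Cut the run off after a fixed number of episodes. Let $K$ be the number of episodes played and $T$ their total length, so that $\E T=H\,\E K<\infty$.

At step $t$, let $v_t$ be the value function before the update, $(s_t,a_t)$ the state-action played, and $s'_t$ the next state. Let $e_t$ be the error term $Z/(\lambda k)$ of the batch of $(s_t,a_t)$, and let $\Delta_t=v_t(s_t)-v_{t+1}(s_t)$. Each value falls by at most $1$ in total, so $\sum_t\Delta_t\le S$. Lemma \ref{lem:batch} gives $v_t(s_t)-\Delta_t\le P_{s_ta_t}v_t+e_t$, and clearly $v_{t+1}(s'_t)\ge v_t(s'_t)-\Delta_t$. Hence
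\[
v_t(s_t)-v_{t+1}(s'_t)\le2\Delta_t+e_t+\big(P_{s_ta_t}v_t-v_t(s'_t)\big).
\]
Over an episode, the left side telescopes to $w-Y$. The last term is bounded and has conditional mean zero. Therefore
\[
\E\sum_{\text{episodes}}(w-Y)\le2S+\E\sum_te_t.
\]
A batch of size $2^in$ serves at most $2^in$ plays. By \eqref{eq:err} and $x\le1+x^2$, each of these plays has $e_t\le\frac\alpha H(1+4^{-i}Z_{sai}^2)$. Thus
\[
\E\sum_te_t\le\frac\alpha H\Big(\E T+n\sum_{s,a,i}2^{-i}\,\E Z_{sai}^2\Big)\le\alpha\,\E K+\frac\alpha H\,144\,SAn.
\]
Finally, none of the $S$ scores exceeds $1/\alpha+2$, so
\[
2\alpha K\le S(1/\alpha+2)+\sum_{\text{episodes}}(w-Y).
\]
The last three displays give $\alpha\,\E K\le S(1/\alpha+4)+\frac\alpha H144\,SAn$. Since $4\le1/\alpha$ and $H/\alpha^2\le n$, we get $\E T\le146\,SAn$. Monotone convergence removes the cutoff.

In the actual algorithm, drawing a batch of size $k$ costs $3k$ timesteps on average. The initial batches have total size $SAn$, and the later ones have total size at most $2T$. The expected cost is therefore at most $3SAn+7\,\E T\le1025\,SAn$.
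\end{proof}

\begin{lemma}\label{lem:over}\textbf{(Overestimation)}
The output satisfies $\E(v(s)-v_*(s))_+\le3\alpha$ for every $s\in\cS$.
\end{lemma}

\begin{proof}
Let $Y_1,Y_2,\dots$ be the outcomes of the episodes with $s_0=s$, and fix $z>0$. Given the past, each $Y_j$ has mean at most $v_*(s)$. By Hoeffding's lemma, $\exp\big(8z\sum_{j\le m}(Y_j-v_*(s)-z)\big)$, stopped at the last of these episodes, is a supermartingale in $m$.

Suppose that the output has $v(s)>v_*(s)+2\alpha+z$. Since $v$ only decreases, every promised value $w$ at $s$ also exceeded this number. The final score is at least $1/\alpha$, so $\sum_j(Y_j-v_*(s)-z)\ge1/\alpha$. By Ville's inequality, this has probability at most $e^{-8z/\alpha}$. Integrating over $z$ bounds the expectation by $2\alpha+\alpha/8$.
\end{proof}

\subsection{The Update Condition}

An update never takes $v(s)$ below the estimate for the action $\pi(s)$. Underestimation can therefore be followed along $\pi$ alone.

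\begin{lemma}\label{lem:under}\textbf{(Underestimation)}
Let the reference be random, with $\E|u(s)-v_*(s)|\le\eta$ for every $s\in\cS$. Then the output satisfies $\E(v_*(s)-v(s))_+\le\eta/9+15\alpha$ for every $s\in\cS$.
\end{lemma}

\begin{proof}
Put $g=(v_*-v)_+$ and $d=|u-v_*|$, both of which vanish at the terminal states. Fix $s$, write $P=P_{s\pi(s)}$, and let $\xi=\frac\alpha H\sum_{i\ge0}2^{-i}Z_{s\pi(s)i}$. Then $\E\xi\le12\alpha/H$.

If $g(s)>0$, then $v(s)$ was lowered at some step. Let $v'$ be the value function just before the last such step. Lemma \ref{lem:batch} and \eqref{eq:err}, applied to the action $\pi(s)$, give
\[
v(s)\ge P\big(v'-2\lambda|v'-u|\big)-2\lambda P(u-u(s))^2-\xi.
\]
We have $v'\ge v\ge v_*-g$, and $x\mapsto x-2\lambda|x-c|$ is increasing for every $c$. So the first term is at least $v_*(s)-Pg-2\lambda P(g+d)$. Squaring is $2$-Lipschitz on $[-1,1]$, so $P(u-u(s))^2\le\sigma^2(s)+2Pd+2d(s)$. Hence
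\[
g(s)\le Pg+2\lambda\big(Pg+3Pd+2d(s)+\sigma^2(s)\big)+\xi,
\]
which also holds trivially when $g(s)=0$.

Let $\bar g=\E g$ and $G=\max_s\bar g(s)$. Because $P$ is not random, taking expectations gives
\[
\bar g(s)\le P\bar g+2\lambda(G+5\eta)+2\lambda\sigma^2(s)+12\alpha/H.
\]
Sum this along an episode that follows $\pi$, whose mean length is $H$. By \eqref{eq:var} and \eqref{eq:par},
\[
G\le2\lambda H(G+5\eta)+2\lambda+12\alpha\le\frac{G+5\eta}{50}+14\alpha.
\]
Thus $G\le(5\eta+700\alpha)/49\le\eta/9+15\alpha$.
\end{proof}

\section{Sharper Asymptotic Bound on Sample-Complexity}

Lemmas \ref{lem:over} and \ref{lem:under} let one call of Algorithm \ref{alg} halve a bound on the expected error at every state. It remains to iterate and to raise the confidence.

\begin{theorem}\label{thm:main}\textbf{(Main Result)}
Let $\epsilon,\delta,\gamma\in(0,1)$. There is a learner that, on every MDP with $S$ states and $A$ actions, always stops within
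\[
O\left(\frac{SA}{\epsilon^2(1-\gamma)^3}\log\frac2\delta\right)
\]
timesteps, and whose output is $\epsilon$-optimal with confidence $1-\delta$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2(8H/\epsilon)\rceil$, $\alpha_j=2^{-j}/100$ and $\lambda=\alpha_J$. Start from $u_0=1$ on $\cS$, and set $u_{j+1}=\textsc{Refine}(u_j,\alpha_j,\lambda)$ for $0\le j<J$. Each call satisfies \eqref{eq:par}. Since $\frac19+\frac{18}{100}<\frac12$, Lemmas \ref{lem:over} and \ref{lem:under} give, by induction,
\[
\E|u_j(s)-v_*(s)|\le2^{-j}\qquad(s\in\cS,\ j\le J).
\]
In particular, $\E|Hu_J(s)-V_*(s)|\le\epsilon/8$. By Lemma \ref{lem:cost} and $\sum_{j<J}1/\alpha_j\le1/\lambda$, the expected total cost is at most
\[
B=2050\,SAH/\lambda^2=O(SAH^3/\epsilon^2).
\]

Let a \emph{trial} run this procedure and return $Hu_J$, except that it stops and returns $0$ if it would exceed $8B$ timesteps. By two applications of Markov's inequality, a trial errs by $\epsilon$ or more at a given state with probability at most $\frac18+\frac18=\frac14$.

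Run $m$ independent trials, where $m$ is the least odd integer above $8\log(1/\delta)$, and output their median at each state. The median errs by $\epsilon$ or more at $s$ only if at least half of the trials do. By Hoeffding's inequality, this has probability at most $e^{-m/8}<\delta$.
\end{proof}

Theorem \ref{thm:main} implies \eqref{eq:PE}. For $\epsilon,\delta\le1/2$, each logarithm in \eqref{eq:PE} is at least $\log2$, and $\log(2/\delta)\le2\log(1/\delta)$. Larger $\epsilon$ and $\delta$ are covered under the usual convention that logarithmic factors in an asymptotic bound are at least a positive constant.

Replacing $\delta$ by $\delta/S$ gives accuracy at all states at once, with the factor $\log(2S/\delta)$. The next remark, which is not needed for the theorem, shows that this stronger guarantee must cost more than \eqref{eq:PE}. The argument is of a kind familiar from noisy computation \cite{FRPU}.

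\begin{remark}\label{rem:uniform}\textbf{(Simultaneous Accuracy)}
Fix $A=2$, $\gamma=1/2$, $\epsilon=1/10$ and $\delta\in(0,1)$. No learner using $O(S)$ timesteps is $\epsilon$-accurate at all states at once with probability $1-\delta$, even on the local MDPs of \cite{PE}.
\end{remark}

\begin{proof}
Take $m$ pairs of states $\{x_i,z_i\}$, with distance $1$ within pairs and $2$ between them, and two identical actions. State $z_i$ is absorbing and has reward $0$. State $x_i$ has reward $1$, stays put with probability $p_i$, and otherwise moves to $z_i$. Draw the $p_i$ independently and uniformly from $\{1/3,2/3\}$. Then $V_*(x_i)$ is $6/5$ or $3/2$, so an accurate output identifies every $p_i$.

Given the learner's observations, the $p_i$ remain independent. Each sample from $x_i$ changes the odds on $p_i$ by a factor of $2$. After at most $cm$ timesteps, at least half of the $x_i$ have been sampled at most $2c$ times, and for these both values of $p_i$ have posterior probability at least $2^{-2c-1}$. The probability of success is thus at most $(1-2^{-2c-1})^{m/2}$, which tends to $0$ for fixed $c$.
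\end{proof}

\subsection{Space-Complexity Analysis}

The learner stores the samples of the current trial, $O(SA)$ counters and values, and the outputs of earlier trials. This amounts to $O(SAH^3/\epsilon^2+S\log(2/\delta))$ numbers. The space analysis in \cite[Section 6.3]{PE} likewise allows a batch of size polynomial in $H/\epsilon$ for each state-action, and counts the total as $\widetilde O(SA)$. Our learner is model-free in that sense. It does not meet the stricter requirement of \cite{JKSW,CLZ}, under which samples are not retained.

\section{Conclusion}

The sample-complexity bound of Prashant and Easwaran holds, in a sharper form, for every finite discounted MDP with a generative model. Locality is not what removes $\log S$. The guarantee is asked of each state separately, so errors can be bounded in expectation, and greedy episodes direct additional samples to the state-actions that are overvalued.

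\end{document}
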